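\documentclass{article}
\usepackage{latexsym,amssymb,amsmath,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\acro}[1]{\ensuremath{\mathcal{#1}}}
\newcommand{\dere}{\ensuremath{\mathcal{ATL}\mathbb{K}}}
\newcommand{\can}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\until}{\mathbin{\mathcal{U}}}
\newcommand{\Lf}{\mathsf{L}}
\newcommand{\Bl}{\mathsf{B}}
\newcommand{\on}{\mathit{on}}
\newcommand{\wit}{\mathrm{wit}}
\newcommand{\spo}{\mathrm{sp}}

\begin{document}
\title{Axiomatisability of Alternating-time Logic\\ with Uniform Strategies and Group Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Epistemic coalition logic has complete axiomatisations with common and with distributed knowledge. We ask whether these extend to long-term goals when agents must act on the information they have. Our setting is alternating-time temporal logic over deterministic games with finitely many actions, with memoryless uniform strategies evaluated from the actual state. With individual and common knowledge the logic is decidable and has the finite model property. With distributed knowledge and at least two agents, validity is $\Pi^1_1$-complete, and validity in finite models is $\Pi^0_1$-complete, so neither has a recursive axiomatisation. Constructive (\emph{de re}) knowledge destroys axiomatisability already for one agent. In particular, Constructive Strategic Logic is not recursively axiomatisable. The lower bounds use the long-term abilities of the grand coalition, and for distributed knowledge we show that this is unavoidable.
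\end{abstract}

\section{Introduction}

Coalition Logic \cite{pauly} describes what groups of agents can achieve in one move, and Alternating-time Temporal Logic (\acro{ATL}) \cite{ahk} what they can achieve in the long run. Both have complete axiomatisations \cite{pauly,gvd}. Van der Hoek and Wooldridge \cite{hw} added knowledge operators to \acro{ATL}. For the one-move fragment, {\AA}gotnes and Alechina \cite{aa11,aa19} proved completeness with common knowledge $C_G$, with distributed knowledge $D_G$, and with both. Their systems for these three logics have no axioms connecting knowledge with ability.

It was noticed early that in the long run strategies ought to be \emph{uniform}: an agent should make the same choice in states she cannot tell apart \cite{jh,schobbens}. Uniformity does not restrict a single move from a given state. So \acro{ATL} with knowledge operators and uniform strategies is a natural temporal extension of the logics of \cite{aa11}, and one would like to extend their completeness theorems to it.

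With memoryless uniform strategies, however, knowledge and ability interact even if no interaction is postulated. Write $N$ for the set of all agents, $[G]$ for ability in one move, and $\can{N}\Diamond q$ for ``the agents together can eventually reach $q$''. The following are valid:
\begin{itemize}
\item $K_a p\wedge\neg\can{N}\Diamond q\rightarrow[\emptyset]([a]q\rightarrow p)$. If $a$ can force $q$ at a successor state, and yet the agents cannot reach $q$ from here, then $a$ must confuse that successor with the present state.
\item $D_{\{a,b\}}p\wedge\neg\can{N}\Diamond q\rightarrow[\emptyset]([a]q\wedge[b]q\rightarrow p)$. This is the same argument applied to both agents.
\end{itemize}
We determine when such interaction can be axiomatised. Besides group knowledge we consider the constructive operator $\mathbb{K}_i\can{i}$ of Jamroga and {\AA}gotnes \cite{ja}, which says that $i$ knows \emph{which} strategy works.

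\begin{theorem}\label{th:main}
Consider \acro{ATL} with individual knowledge, over deterministic models with memoryless uniform strategies as defined in Section~\ref{sec:back}. Add any selection of common, distributed and constructive knowledge.
\begin{enumerate}
\item Suppose that constructive knowledge is present, or that distributed knowledge is present and $|N|\geq2$. Then the validities of any class of models containing the finite ones are not recursively enumerable.
\item Otherwise the logic is decidable and has the finite model property.
\end{enumerate}
With distributed but not constructive knowledge, and $|N|\geq2$, validity is $\Pi^1_1$-complete.
\end{theorem}

In temporal logics of knowledge with perfect recall, it is common knowledge that causes $\Pi^1_1$-hardness \cite{hv}. Here common knowledge preserves decidability and distributed knowledge does not. We also locate the failure. The proof in \cite{aa11} first builds a \emph{pseudomodel}, in which the relation for $D_G$ need not be an intersection, and then converts it into a model. In the temporal logic, satisfiability in pseudomodels is still decidable. It is the conversion that is impossible.

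We know of no published result settling decidability or axiomatisability for the logics of Theorem~\ref{th:main}, or for the Constructive Strategic Logic of \cite{ja}. Bulling and Jamroga \cite{bj} showed that uniformity changes the validities of \acro{ATL}. Complete systems exist for one-move know-how with distributed knowledge \cite{nt}, and for one agent's long-term know-how in a language without ordinary ability \cite{fhlw}. The undecidability theorem of Dima and \c{T}iplea \cite{dt} concerns model checking under perfect recall. For the logics studied here, model checking is decidable.

Section~\ref{sec:back} gives the definitions. Sections~\ref{sec:c}, \ref{sec:d} and~\ref{sec:k} treat common, distributed and constructive knowledge in turn, and Section~\ref{sec:concl} lists what remains open.

\section{Background}\label{sec:back}

\subsection{Alternating-time Logic with Uniform Strategies}

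Fix a countably infinite set $\Theta$ of atoms and a finite non-empty set $N$ of agents. A \emph{model} $M=(S,Act,d,o,\{\sim_i\}_{i\in N},V)$ consists of:
\begin{itemize}
\item a non-empty set $S$ of states, with a valuation $V:S\to2^\Theta$;
\item an equivalence relation $\sim_i$ on $S$ for each agent $i$;
\item a finite set $Act$, and non-empty sets $d_i(s)\subseteq Act$ of available actions such that $s\sim_it$ implies $d_i(s)=d_i(t)$;
\item a successor $o(s,\alpha)\in S$ for each state $s$ and each $\alpha\in\prod_i d_i(s)$.
\end{itemize}
The model is \emph{finite} if $S$ is. Our decidability results and lower bounds also hold, with the same proofs, if infinite action sets are allowed.

A \emph{strategy} of $i$ is a function $\sigma_i$ on $S$ with $\sigma_i(s)\in d_i(s)$ that is constant on $\sim_i$-classes. Thus all strategies are memoryless and uniform. A \emph{profile} has one strategy for each agent. An \emph{outcome} of $\sigma_G=(\sigma_i)_{i\in G}$ from $s$ is an infinite path from $s$ on which the members of $G$ follow $\sigma_G$ and the other agents choose arbitrary available actions. A profile has exactly one outcome from each state.

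The formulas of \acro{ATL} are given by
\[
\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid\can{G}\gamma,
\qquad
\gamma::=\nxt\phi\mid\Box\phi\mid\phi\until\phi,
\]
where $p\in\Theta$ and $G\subseteq N$. The operators ``next'', ``always'' and ``until'' have their usual meaning on paths, and
\begin{description}
\item[] $M,s\models\can{G}\gamma$ iff for some $\sigma_G$, all outcomes of $\sigma_G$ from $s$ satisfy $\gamma$.
\end{description}
This is called \emph{objective} ability in \cite{bj}. We write $\Diamond\phi$ for $\top\until\phi$ and $[G]\phi$ for $\can{G}\nxt\phi$. Every available action extends to a strategy, so $[G]$ has its meaning from coalition logic.

\subsection{Adding Knowledge Operators}

For non-empty $G\subseteq N$ and $i\in N$, put:
\begin{description}
\item[] $M,s\models D_G\phi$ iff $\phi$ holds at all $t$ with $(s,t)\in\bigcap_{j\in G}\sim_j$;
\item[] $M,s\models C_G\phi$ iff $\phi$ holds at all $t$ with $(s,t)\in(\bigcup_{j\in G}\sim_j)^*$;
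\item[] $M,s\models\mathbb{K}_i\can{i}\gamma$ iff for some $\sigma_i$, all outcomes of $\sigma_i$ from all $t\sim_is$ satisfy $\gamma$.
\end{description}
We identify $K_i$ with $D_{\{i\}}$. All our languages contain \acro{ATL} and the operators $K_i$. The languages \acro{ATLC}, \acro{ATLD} and \acro{ATLCD} add the operators $C_G$, the operators $D_G$, and both. The language \dere{} adds $\mathbb{K}_i\can{i}$. A formula is \emph{valid} if it is true at every state of every model, and \emph{finitely valid} if this holds for finite models.

Following \cite{fhmv,aa11}, a \emph{pseudomodel} is a model with additional equivalence relations $R_G$, for $\emptyset\neq G\subseteq N$, such that $R_{\{i\}}={\sim_i}$, and $R_H\subseteq R_G$ whenever $G\subseteq H$. In a pseudomodel, $D_G$ is interpreted by $R_G$. Every model is a pseudomodel with $R_G=\bigcap_{i\in G}\sim_i$.

\section{Uniform Strategies with Common Knowledge}\label{sec:c}

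We obtain decidability of \acro{ATLC} from a result about pseudomodels for the larger language \acro{ATLCD}. The main step is to bound the number of actions.

Fix $\phi\in\acro{ATLCD}$. Let $cl$ be the least set that contains $[\emptyset]\phi$, is closed under subformulas, and contains $K_iC_G\theta$ whenever $C_G\theta\in cl$ and $i\in G$. Let $\Psi$ be the non-empty set of formulas $\can{G}\gamma$ in $cl$. A \emph{type} is a subset of $cl$ that respects the Boolean connectives. Its \emph{$G$-colour} is
\[
c_G(t)=\{D_H\theta\in t:H\subseteq G\}.
\]
Write $t\approx_Gt'$ if $c_G(t)=c_G(t')$. A set $T$ of types is \emph{coherent} if, for all $t\in T$ and all formulas $D_G\theta$, $C_G\theta$ in $cl$:
\begin{itemize}
\item $D_G\theta\in t$ iff $\theta\in t'$ for all $t'\in T$ with $t\approx_Gt'$;
\item $C_G\theta\in t$ iff $\theta\in t'$ for all $t'$ reachable from $t$ within $T$ by steps $\approx_i$, $i\in G$.
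\end{itemize}
The type of a state is the set of formulas of $cl$ true there, and its colours are those of its type. The set of types of a pseudomodel is coherent. For the left-to-right directions, use reflexivity and the validity of $C_G\theta\to K_iC_G\theta$ for $i\in G$. For the converse directions, note that $R_G$-related states have the same $G$-colour.

\begin{definition}
A \emph{game over $T$} with action set $Act$ is a set $U$ with a transition function $U\times Act^N\to U$ and a labelling $U\to T$. A strategy of $i$ in it is a map from the $i$-colours of $T$ to $Act$. The game is \emph{correct} if each $\can{G}\gamma\in\Psi$ is in the label of $u$ exactly when $G$ has strategies all of whose outcomes from $u$ satisfy $\gamma$. Here the arguments of $\gamma$ are read from the labels.
\end{definition}

Suppose that $T$ is coherent and that a correct game uses every label in $T$. Define $R_G$ by equality of $G$-colours, and read the valuation from the labels. The result is a pseudomodel with the same strategies as the game. By induction on formulas, every state has its label as its type.

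\begin{lemma}[Bounded actions]\label{lem:actions}
Let $T$ be the set of types of a pseudomodel $M$. There is a correct game over $T$ that uses every label, and whose action set is finite and computable from $\phi$ and $T$.
\end{lemma}

\begin{proof}
We first fix witnesses and counter-moves in $M$. For $\psi=\can{G}\gamma\in\Psi$ and a state $s$, let $\wit(\psi,s)$ be a profile whose $G$-part witnesses $\psi$ at $s$, if $\psi$ is true there. Otherwise it is an arbitrary profile.

For each profile $\tau$ there is a \emph{spoiler} $\spo_{\psi,\tau}$. It assigns to every state a tuple of available actions that agrees with $\tau$ on $G$, and the path it generates from any state where $\psi$ is false violates $\gamma$. To define it, call a state losing if some outcome of $\tau_G$ from it violates $\gamma$. At a losing state choose a move consistent with $\tau_G$ as follows.
\begin{itemize}
\item For $\nxt\theta$, move to a state where $\theta$ is false.
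\item For $\Box\theta$, if $\theta$ is true, shorten the distance along such moves to a state where it is false.
\item For $\theta\until\theta'$, note that $\theta'$ is false. If $\theta$ is true, move to a losing state.
\end{itemize}
All other choices are arbitrary, subject to agreement with $\tau_G$.

The game stores profiles of $M$ in finitely many registers, and an agent acts by naming a register. Let $J$ be the set of pairs $(i,c)$ with $c$ an $i$-colour of $T$. Let $Reg$ be an ordered set of $2|J|+|\Psi|+1$ registers. A state of the game is a tuple $(s,\rho,\lambda,\omega)$, labelled with the type of $s$, where:
\begin{itemize}
\item $s$ is a state of $M$, and $\rho$ assigns a profile of $M$ to each register;
\item $\lambda:J\to Reg$, which will record the register last named by $i$ at colour $c$;
\item $\omega:\Psi\to Reg$ satisfies $\rho(\omega(\psi))=\wit(\psi,s)$ for all $\psi\in\Psi$.
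\end{itemize}
Every $s$ occurs in some such tuple. For $f:J\to Reg$, define $\rho^f$ by
\[
\rho^f_i(t)=\rho\bigl(f(i,c_i(t))\bigr)_i(t).
\]
This is a profile of $M$, because $c_i$ is constant on $\sim_i$-classes.

A \emph{request} is a pair $(\psi,f)$ with $\psi\in\Psi$ and $f:J\to Reg$. Identify the finite set of requests with a cyclic group. An action is a pair $(r,z)$ of a register and a request. As in Pauly's representation theorem \cite{pauly}, any one agent can determine the sum of the requests once the others are given. Suppose that the agents play $(r_i,z_i)_{i\in N}$, with $\sum_iz_i=(\psi,f)$. The successor is computed in three stages.
\begin{enumerate}
\item Let $h$ be the least register outside the ranges of $\lambda$, $\omega$ and $f$. Overwrite it with a profile whose actions at $s$ are $\spo_{\psi,\rho^f}(s)$.
\item Each agent $i$ performs $\rho(r_i)_i(s)$ in $M$, which leads to a state $s'$. Set $\lambda(i,c_i(s))=r_i$ for each $i$.
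\item Take the $|\Psi|$ least registers outside the ranges of $f$ and the new $\lambda$. Store in them the profiles $\wit(\psi',s')$, for $\psi'\in\Psi$, and let the new $\omega$ point to them.
\end{enumerate}
To check correctness, consider $\psi=\can{G}\gamma$ at a state $(s,\rho,\lambda,\omega)$.

\begin{description}
\item[Case $M,s\models\psi$.] Let every member of $G$ always play $(\omega(\psi),0)$, for this initial $\omega$. If $G\neq\emptyset$, this register survives the first stage of the first move, and from then on it is in the range of $\lambda$. So it is never overwritten. Hence every outcome projects to an outcome of the $G$-part of $\wit(\psi,s)$. This is also true if $G=\emptyset$.

\item[Case $M,s\not\models\psi$ and $G\neq N$.] Take any strategies for $G$ in the game. For $i\in G$ let $f(i,c)$ be the register that $i$ names at $c$, and extend $f$ arbitrarily. At every move, let the other agents make the sum equal to $(\psi,f)$ and name the resulting register $h$. No register in the range of $f$ is ever overwritten, so $\tau=\rho^f$ stays constant. This outcome projects to the path generated by $\spo_{\psi,\tau}$, which violates $\gamma$.

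\item[Case $M,s\not\models\psi$ and $G=N$.] Take any profile in the game, and its unique outcome. Agent $i$ always names the same register at colour $c$. From its first use at $c$, that register remains the value of $\lambda(i,c)$, so its content no longer changes. On the states of $M$ of colour $c$, let $\tau_i$ be the $i$-component of that content. On colours that are never visited, let $\tau_i$ agree with an arbitrary strategy. Then $\tau$ is a profile of $M$, and the outcome projects to the outcome of $\tau$ from $s$. It therefore violates $\gamma$.\qedhere
\end{description}
\end{proof}

We use Rabin's theorems \cite{rabin69,rabin72}: the monadic second-order theory of the full $k$-ary tree is decidable, uniformly in $k$, and every non-empty definable set of labellings by a finite alphabet contains one with finitely many distinct labelled subtrees.

\begin{theorem}\label{th:pseudo}
It is decidable whether an \acro{ATLCD} formula is satisfied in a pseudomodel. If it is, then it is satisfied in a finite pseudomodel.
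\end{theorem}

\begin{proof}
For a coherent $T$, take $Act$ as in Lemma~\ref{lem:actions}. A labelling of the tree $(Act^N)^*$ by $T$ is a game over $T$. There are only finitely many strategies, so its correctness is expressible in monadic second-order logic. We can therefore decide the following condition: there is a coherent $T$, with $\phi$ in one of its types, such that every $t\in T$ labels the root of a correct tree.

If $\phi$ has a pseudomodel, the condition holds, by unfolding the game of Lemma~\ref{lem:actions}. Conversely, suppose that it holds. For each $t$ choose a correct tree with root label $t$ and finitely many distinct subtrees, and identify nodes with equal subtrees. Strategies depend only on labels, so this preserves correctness, as does taking the disjoint union over $t\in T$. We obtain a finite pseudomodel of $\phi$.
\end{proof}

\begin{corollary}\label{cor:c}
\acro{ATLC} is decidable and has the finite model property. For $|N|=1$ the same holds for \acro{ATLCD}.
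\end{corollary}

\begin{proof}
These languages do not refer to any $R_G$ with $|G|\geq2$.
\end{proof}

\section{Uniform Strategies with Distributed Knowledge}\label{sec:d}

Let $a$ and $b$ be distinct agents. The validities in the Introduction force an agent to return to an information class that she has already visited. Distributed knowledge then attaches a fixed label to each \emph{pair} of classes. We first isolate these two devices, and then use them to build a grid.

\subsection{Sequences of Information Classes}

The rules in the following definition resemble the repetition constraints of temporal logics over data words \cite{ddg}.

\begin{definition}
A \emph{specification} consists of a finite alphabet $\Sigma$; sets $I,F\subseteq\Sigma$; a relation $\leadsto$ on $\Sigma$; label functions $\kappa_G$ on $\Sigma$, for $\emptyset\neq G\subseteq\{a,b\}$; and a set of \emph{rules} $(i,P,Q)$, where $i\in\{a,b\}$ and $P,Q\subseteq\Sigma$ are disjoint.

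A \emph{run} assigns to each position $n\in\mathbb{N}$ a letter $\ell_n$, an $a$-value and a $b$-value, such that:
\begin{description}
\item[S1] $\ell_0\in I$, always $\ell_n\leadsto\ell_{n+1}$, and $\ell_n\in F$ infinitely often;
\item[S2] if positions $m,n$ have the same $i$-value for each $i\in G$, then $\kappa_G(\ell_m)=\kappa_G(\ell_n)$;
\item[S3] for each rule $(i,P,Q)$, if $u<v$, $\ell_u\in P$ and $\ell_v\in Q$, then some $w$ with $u\leq w<v$ has the same $i$-value as $v$.
\end{description}
\end{definition}

Values come from an arbitrary set. By S2 we may speak of the label of a value, or of a pair of values. S3 says that the $i$-value at a $Q$-position has been \emph{seen since} the latest earlier $P$-position, if there is one. Any condition on the letters that is recognised by a B\"uchi automaton can be put in the form S1, by using the automaton's transitions as letters.

Take an atom $p_\ell$ for each letter and an atom $q_r$ for each rule. Write $p_X$ for $\bigvee_{\ell\in X}p_\ell$, and $\on$ for $p_\Sigma$. Let $\chi$ be the conjunction of the formulas in Figure~\ref{fig:spec}.

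\begin{figure}[h]
\begin{description}
\item[A1] exactly one $p_\ell$ holds
\item[A2] $p_\ell\to[\emptyset](\on\to p_{\{\ell'\,:\,\ell\leadsto\ell'\}})$, for each $\ell$
\item[A3] $\can{\emptyset}\Diamond(\on\to p_F)$
\item[A4] $p_\ell\to D_G\,p_{\{\ell'\,:\,\kappa_G(\ell')=\kappa_G(\ell)\}}$, for each $\ell$ and $G$
\item[A5] $(p_Q\to[i]q_r)\wedge(p_P\to\neg\can{N}\Diamond q_r)$, for each rule $r=(i,P,Q)$
\end{description}
\caption{The formulas describing a specification.}\label{fig:spec}
\end{figure}

\begin{lemma}\label{lem:run}
The formula $p_I\wedge\can{N}\Box\chi$ has a model iff the specification has a run. If there is a run that is ultimately periodic, values included, then the formula has a finite model.
\end{lemma}

\begin{proof}
Suppose that the formula is true at $s_0$. Let $\sigma$ be a witnessing profile, with outcome $s_0s_1\ldots$ Give position $n$ the letter of $s_n$, and let its $i$-value be the $\sim_i$-class of $s_n$. Then A1--A3 give S1, and A4 gives S2.

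Suppose that S3 fails for $r=(i,P,Q)$ and $u<v$. By A5, agent $i$ has an action at $s_v$ that forces $q_r$. Change $\sigma_i$ to this action on the class of $s_v$. None of $s_u,\ldots,s_{v-1}$ is in that class. So the outcome of the new profile from $s_u$ still reaches $s_v$, and then reaches $q_r$. This contradicts A5 at $s_u$.

Conversely, take a run. The states of the model are its positions, together with an absorbing \emph{sink} for each set $Z$ of rules. Only $p_{\ell_n}$ is true at position $n$, and only the atoms $q_r$ with $r\in Z$ are true at the sink $Z$. For $i\in\{a,b\}$, positions are $\sim_i$-related iff they have the same $i$-value. All other classes are singletons.

Agents $a$ and $b$ have the actions \emph{go} and \emph{stop}, and any other agent has a single action. If both play \emph{go} at position $n$, the successor is $n+1$. Otherwise it is the sink
\[
\{(i,P,Q):\ i\text{ plays \emph{stop} and }\ell_n\in Q\}.
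\]
At every position, A1--A4 and the first conjunct of A5 follow directly. For the second conjunct, suppose that a profile reaches $q_r$ from a $P$-position $u$. Then $i$ plays \emph{stop} at some $Q$-position $v\geq u$, and \emph{go} at $u,\ldots,v-1$. Since $P\cap Q=\emptyset$, we have $v>u$, so S3 contradicts uniformity. Thus $\chi$ holds at every position, and always playing \emph{go} witnesses the formula at $0$.

If the run is ultimately periodic, identify corresponding positions in its periodic part. Playing \emph{go} from any position still spells a suffix of the run, so the same verification applies.
\end{proof}

\subsection{Unaxiomatisability}

A \emph{tiling system} consists of a finite set $\Delta$ of tiles, relations $\mathit{Hor},\mathit{Ver}\subseteq\Delta^2$, and sets $\Delta_0,\Delta_1\subseteq\Delta$. A \emph{tiling} of $\mathbb{N}^2$, or of a square $\{0,\ldots,m\}^2$, assigns tiles to cells so that horizontal neighbours are in $\mathit{Hor}$, vertical neighbours are in $\mathit{Ver}$, and the origin has a tile in $\Delta_0$. We use two problems.
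\begin{description}
\item[Rec] Is there a tiling of $\mathbb{N}^2$ with a tile from $\Delta_1$ at $(m,m)$ for infinitely many $m$?
\item[Fin] Is there a tiling of some square $\{0,\ldots,m\}^2$ with a tile from $\Delta_1$ at $(m,m)$?
\end{description}
Rec is $\Sigma^1_1$-hard and Fin is $\Sigma^0_1$-hard. To see this, use the usual coding of a computation from the blank tape, one configuration per row, and let every tile of a row record the control state. Then Fin expresses halting. Rec expresses that a nondeterministic Turing machine can visit a given state infinitely often, which is $\Sigma^1_1$-complete \cite{harel}.

\begin{lemma}\label{lem:tile}
From a tiling system one can compute two specifications. The first has a run iff the answer to Rec is yes. The second has a run iff the answer to Fin is yes, and in that case it has an ultimately periodic run.
\end{lemma}

\begin{proof}
Values will represent cells. Round $n$ of a run introduces the cells $(i,j)$ with $i+j=n$. Each new cell is compared with cells of the previous round, and the pair label says whether the old cell is its left neighbour ($\Lf$) or the one below it ($\Bl$). The rules cannot force all old cells to be compared. They do ensure that a cell omitted once is not used again, and this will be enough.

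\medskip\noindent\textbf{The specification.}
The \emph{main agent} of round $n$ is $a$ if $n$ is even and $b$ if $n$ is odd. At a position in that round, her value is the \emph{main value} and the other is the \emph{side value}. A pair label is a subset of $\{\Lf,\Bl\}$. The label of a single value is either \emph{void}, or consists of a \emph{level} modulo $4$, a tile or a blank, and a Boolean \emph{flag}. The letters must satisfy the following conditions.
\begin{description}
\item[W1] They form rounds $0,1,2,\ldots$, each a finite non-empty sequence of \emph{sweeps}. A sweep is a \emph{head} followed by finitely many \emph{entries}, with two \emph{checks} inserted. Exactly one entry, the $\Lf$-entry, has $\Lf$ in its pair label, and exactly one has $\Bl$. The $\Lf$-entry is followed by a check whose pair label contains $\Bl$. The $\Bl$-entry is followed by a check whose pair label contains $\Lf$. If the two entries coincide, both checks follow that entry.
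\item[W2] In round $n$, the main value has level $n$ at heads and entries, and level $n-2$ at checks. The side value is void at heads and has level $n-1$ elsewhere.
\item[W3] The main value of a head is flagged iff its sweep is the first of the round. In the first sweep of round $n\geq1$, the side value of the $\Lf$-entry is flagged if $n$ is odd, and that of the $\Bl$-entry is flagged if $n$ is even.
\item[W4] If the side value of the $\Lf$-entry carries a tile $t$, then the main value of the head carries a tile $t'$ with $(t,t')\in\mathit{Hor}$. The same holds for $\Bl$ and $\mathit{Ver}$. The main value of the very first head carries a tile from $\Delta_0$.
\item[W5] Call an even round \emph{accepting} if the main value of its first head carries a tile from $\Delta_1$. For Rec, infinitely many rounds are accepting. For Fin, the rounds stop after an accepting one, and a special letter is then repeated forever. It has void labels and an empty pair label, and occurs in no rule.
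\end{description}
The rules are as follows.
\begin{description}
\item[R1] The main value of an entry, or of the second check of a sweep, has been seen since the head of that sweep.
\item[R2] The side value of a check has been seen since the latest entry.
\item[R3] The side value of an entry has been seen since the head of the previous sweep of its round. In the first sweep of a round $n\geq1$, it has instead been seen since the first head of round $n-1$.
\item[R4] In a round $n\geq1$, the main value of the first check of a sweep has been seen since the last head of round $n-1$.
\end{description}
Let each letter record its labels, the kind of position, the round number modulo $4$, the parity of the sweep within its round, and whether the sweep is first or last. Then W1--W5 are recognised by a B\"uchi automaton, and each of R1--R4 is a finite set of rules $(i,P,Q)$.

\medskip\noindent\textbf{From a tiling to a run.}
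For $n\geq-2$, let $X_n$ consist of the tiled cells $(i,j)$ with $i+j=n$, together with a blank element $*_n$. Give its elements level $n$, give cells their tiles, and flag exactly the cells $(\lceil n/2\rceil,\lfloor n/2\rfloor)$. Define $\Lf,\Bl:X_n\to X_{n-1}$ by
\[
\Lf(i,j)=(i-1,j)\ \text{ if }i>0,\qquad \Bl(i,j)=(i,j-1)\ \text{ if }j>0,
\]
with value $*_{n-1}$ in all other cases. These maps commute. The pair formed by $z\in X_n$ and $y\in X_{n-1}$ has $\Lf$ in its label iff $\Lf z=y$, and $\Bl$ iff $\Bl z=y$. There is one void value, and pairs containing it have the empty label.

Round $n$ has one sweep for each $z\in X_n$, with the flagged cell first. The head has main value $z$. The entries pair $z$ with each element of $X_{n-1}$. The checks pair $\Bl\Lf z=\Lf\Bl z$ with $\Lf z$ and with $\Bl z$. This satisfies S2 and W1--W5. R1 and R2 are immediate. R3 and R4 hold because the heads of round $n$ list all of $X_n$, and each of its sweeps lists all of $X_{n-1}$. For Fin, stop after round $2m$ and continue with void values. That run is eventually constant.

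\medskip\noindent\textbf{From a run to a tiling.}
Let $X_n$ be the set of main values of the heads of round $n$. Call the set of side values of the entries of a sweep its \emph{list}. We establish four facts.
\begin{enumerate}
\item[(a)] \emph{The entries of a sweep have the main value of its head, and its two checks have the same main value.} By R1, each main value in the sweep is that of the head or that of the first check. Their levels tell these apart.
\item[(b)] \emph{A check has the side value of the latest entry.} This follows from R2.
\item[(c)] \emph{In a round $n\geq1$, the first list is contained in $X_{n-1}$, and each later list is contained in the preceding one.} Argue by induction along the entries, using R3. By (a) and (b), each value of level $n-1$ that the side agent has in the relevant interval belongs to the required set or to an earlier entry of the current sweep.
\item[(d)] \emph{In a round $n\geq1$, the main value of each check is in the last list of round $n-1$.} Argue by induction along the sweeps, using R4 and (a). By (b), each value of level $n-2$ that the main agent has in the relevant interval belongs to that list or is the main value of an earlier check of round $n$.
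\end{enumerate}

For $n\geq1$ and $z\in X_n$, the \emph{sweep of $z$} is the first sweep of round $n$ whose head has main value $z$. Let $\Lf z$ and $\Bl z$ be the side values of its $\Lf$-entry and $\Bl$-entry. By (c), this defines maps $X_n\to X_{n-1}$. We suppress their dependence on $n$.

We claim that $\Bl\Lf z=\Lf\Bl z$ for $z\in X_n$ and $n\geq2$. Let $x$ be the main value of the checks in the sweep of $z$. By (b) and W1, the pair formed by $x$ and $\Lf z$ has $\Bl$ in its label. By (c) and (d), $x$ is in every list of round $n-1$. So by (a), the sweep of $\Lf z$ has an entry with this same pair of values. By S2, that entry has $\Bl$ in its label, and hence is the unique $\Bl$-entry of its sweep. Thus $\Bl\Lf z=x$. Symmetrically, $\Lf\Bl z=x$.

Let $e_n$ be the main value of the first head of round $n$. It is the only flagged member of $X_n$, so W3 gives $\Lf\Bl e_{2m+2}=e_{2m}$. By commutation,
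\[
g(i,j)=\Lf^{m-i}\Bl^{m-j}e_{2m}\in X_{i+j}
\]
does not depend on the choice of $m\geq i,j$ for which round $2m$ exists. It satisfies
\[
\Lf g(i+1,j)=g(i,j),\qquad \Bl g(i,j+1)=g(i,j),\qquad g(m,m)=e_{2m}.
\]
By W4 and induction on $i+j$, every $g(i,j)$ carries a tile, and these tiles form a tiling. By W5 it solves Rec or Fin, respectively.
\end{proof}

\begin{theorem}\label{th:d}
Let $|N|\geq2$. For each of \acro{ATLD} and \acro{ATLCD}:
\begin{enumerate}
\item validity is $\Pi^1_1$-complete;
\item every set of finitely valid formulas that contains all valid formulas is $\Pi^0_1$-hard, and finite validity is $\Pi^0_1$-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:run} and~\ref{lem:tile} reduce Rec to satisfiability in \acro{ATLD}. They also map positive instances of Fin to formulas with a finite model, and negative instances to formulas with no model. Taking negations gives both lower bounds. Finite validity is in $\Pi^0_1$ because truth in a finite model is decidable.

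It remains to show that satisfiability is in $\Sigma^1_1$. Given $M,s\models\phi$, close $\{s\}$ under successors, under witnesses for false subformulas $D_G\theta$, and under finite witnessing chains for false subformulas $C_G\theta$. This gives a countable submodel. Strategies restrict to it and extend from it, so it preserves the truth of all subformulas.

Now quantify existentially over a countable model together with a labelling of its states by subformulas. Only finitely many states are reachable from a given state in $n$ steps. By compactness, $\can{G}\Box\theta$ holds iff for every $n$ some uniform choice of actions on those states maintains $\theta$ for $n$ steps. By K\"onig's lemma, $\can{G}\theta\until\theta'$ holds iff for some $n$ such a choice achieves the goal within $n$ steps. These clauses are arithmetical, as are the remaining truth clauses. So correctness of the labelling is arithmetical.
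\end{proof}

\begin{corollary}
For $|N|\geq2$, neither \acro{ATLD} nor \acro{ATLCD} has a sound and complete recursive axiomatisation over any class of models containing the finite ones. Both lack the finite model property. Both contain formulas that have a finite pseudomodel but no model.
\end{corollary}

\begin{proof}
A $\Pi^0_1$-hard set is not recursively enumerable. For the other claims, the satisfiable formulas are not recursively enumerable. Those with a finite model are, and so are those with a pseudomodel, by Theorem~\ref{th:pseudo}.
\end{proof}

\subsection{The Role of the Grand Coalition}

Pseudomodels can still be converted into models if the formula does not mention the abilities of $N$. This restriction only concerns long-term goals, since $[N]\theta$ is equivalent to $\neg[\emptyset]\neg\theta$.

\begin{proposition}
If an \acro{ATLCD} formula without $\can{N}$ has a pseudomodel, then it has a model. Hence satisfiability of such formulas is decidable.
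\end{proposition}

\begin{proof}
Let $M$ be the pseudomodel, with $T$, $\Psi$, $\wit$ and $\spo$ as in Section~\ref{sec:c}. We first obtain true intersections by the familiar device of additive secret sharing. Code all colours injectively in some $\mathbb{Z}_k$. Let $W$ be the finite set of pairs $(t,x)$, where $t\in T$ and $x=(x_{H,i})_{i\in H\subseteq N}$ is a family in $\mathbb{Z}_k$ such that $\sum_{i\in H}x_{H,i}$ codes $c_H(t)$ for each non-empty $H$. Two pairs are $i$-related if they agree on all $x_{H,i}$.

Pairs that are $i$-related for all $i\in G$ have $\approx_G$-related types. Conversely, if $t\approx_Gt'$, then every $(t,x)$ is $i$-related, for all $i\in G$, to a single pair $(t',x')$. To find it, adjust for each $H\not\subseteq G$ the share of one agent in $H\setminus G$.

Let $\Pi$ be an ordered set of $|N|(|W|+1)+2$ \emph{keys}. A state of the new model consists of a state $s$ of $M$, an element of $W$ over the type of $s$, a profile $\tau$ of $M$, a current key $\pi$, and a previous key $\pi_i$ for each agent. The valuation comes from $s$ and the epistemic relations from $W$. An action is a triple $(\pi_i',\psi_i,z_i)$ with $\pi_i'\in\Pi$, $\psi_i\in\Psi$ and $z_i\in\Psi\times\Pi$, the last set being identified with a cyclic group. Let $\sum_iz_i=(\psi,\pi^*)$, with $\psi=\can{G}\gamma$. The successor is computed as follows.
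\begin{enumerate}
\item For each $i$ with $\pi_i'=\pi$, replace $\tau_i$ by $\wit(\psi_i,s)_i$.
\item Each $i\notin G$ with $\pi_i'\notin\{\pi,\pi_i\}$ performs her action in $\spo_{\psi,\tau}(s)$. Every other agent performs $\tau_i(s)$. This leads to a state $s'$ of $M$, which we pair with a fixed element of $W$ over its type.
\item The keys $\pi_i'$ become the previous keys. The current key becomes $\pi^*$ if it is not among them, and otherwise the least key that is not.
\end{enumerate}

Suppose that $\psi=\can{G}\gamma$ is true at $s$. Let the members of $G$ always play $(\pi,\psi,0)$, for the initial key $\pi$. They load their parts of $\wit(\psi,s)$ at the first move. That key never becomes current again, so they follow these strategies forever.

Suppose that $\psi$ is false at $s$. Any strategies for $G$ use at most $|N||W|$ keys. Since $G\neq N$, the other agents can at every move choose keys $\pi_i'\notin\{\pi,\pi_i\}$, and make the sum $(\psi,\pi^*)$ for a key $\pi^*$ used neither by $G$'s strategies nor by themselves in that move. Then $\tau$ is constant after the first stage of the first move. The outcome projects to the path of $\spo_{\psi,\tau}$, which violates $\gamma$.

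By these two observations, the properties of $W$ and the coherence of $T$, an induction on formulas shows that each new state has the type of its component $s$. Decidability follows from Theorem~\ref{th:pseudo}.
\end{proof}

\section{Uniform Strategies with Constructive Knowledge}\label{sec:k}

Now let $N$ be any non-empty set of agents, and let $a\in N$. There may be no second agent, so pair labels are unavailable. Instead, constructive knowledge lets us force two classes to be \emph{different}. Together with the rules of Section~\ref{sec:d}, this gives counters that may lose units. We overcome the losses by running a machine repeatedly on a fixed budget, an idea from the theory of lossy counter machines \cite{mayr}.

\begin{theorem}\label{th:k}
For any non-empty $N$, every set of finitely valid \dere{} formulas that contains all valid ones is $\Pi^0_1$-hard. Finite validity is $\Pi^0_1$-complete.
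\end{theorem}

\begin{proof}
Take a deterministic two-counter machine that starts with empty counters and empties them before halting. Halting of such machines is $\Sigma^0_1$-complete \cite{minsky}. We construct a formula that has a finite model if the machine halts, and no model otherwise. As in Theorem~\ref{th:d}, this suffices.

\medskip\noindent\textbf{The formula.}
Add a third counter, the budget, and label the edges of the control graph as follows. An increment of $j$ becomes $\mathit{move}(3,j)$. A conditional decrement of $j$ becomes two edges, $\mathit{move}(j,3)$ and $\mathit{zero}(\{j\})$. Add a \emph{restart} edge $\mathit{zero}(\{1,2\})$ from the halting state to the initial state.

We describe infinite paths in this graph that restart infinitely often. Each edge is represented by a \emph{block} of letters of the form
\[
\mathit{pivot}\ \ \mathit{lock}\ \ \mathit{mark}\ \ (\mathit{entry}\ \ \mathit{gate}\ \ \mathit{rest})^*.
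\]
Only the label function $\kappa_{\{a\}}$ is used. Entries have labels in $\{1,2,3\}$. Locks and gates are labelled \emph{even} or \emph{odd}, according to the number of their block. Marks and rests are labelled \emph{idle}. Moreover:
\begin{itemize}
\item In a $\mathit{move}(j,j')$ block, the pivot has label $j$. There is at least one entry, and the first entry has label $j'$ and is \emph{exempt}.
\item In a $\mathit{zero}(Z)$ block, the pivot has label $0$ and is \emph{exempt}. No entry has a label in $Z$.
\end{itemize}
Let letters record their kind, label, exemption, edge and block parity. Then these requirements have the form S1, with $I$ a set of pivots and $F$ the set of pivots of restart blocks. Two rules, one for each parity, say that the $a$-value of every non-exempt pivot or entry has been seen since the mark of the previous block.

Let $h$ be a new atom, and let $\mathit{pivot}$ stand for the disjunction of the atoms of pivot letters, and similarly for the other kinds. Let $\chi'$ be the conjunction of A1--A5, with $G=\{a\}$ in A4, and of
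\begin{description}
\item[A6] $\mathit{pivot}\vee\mathit{entry}\to\mathbb{K}_a\can{a}\bigl((\on\wedge\neg\mathit{rest})\until(\mathit{mark}\vee h)\bigr)$,
\item[A7] $\mathit{mark}\vee\mathit{gate}\vee\mathit{rest}\to[\emptyset](\on\vee h)$,
\item[A8] $\mathit{pivot}\to\neg\can{N}\Diamond h$.
\end{description}
The required formula is $p_I\wedge\can{\emptyset}\Box(\on\to\chi')$.

\medskip\noindent\textbf{If there is a model, the machine halts.}
Let the formula hold at $s_0$, and fix arbitrary strategies for the agents other than $a$. By A1 and A4, the reachable $\on$-states in a $\sim_a$-class share a label, which we call the label of the class. For each class $c$ with a numerical label, fix a strategy $k_c$ witnessing A6 on $c$.

We build a path from $s_0$, block by block. Suppose that it has reached the pivot of block $n$, whose class is $r_n$. Let $\tau_n$ be the strategy of $a$ that agrees with:
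\begin{itemize}
\item $k_c$ on each class $c$ with a numerical label;
\item $k_{r_n}$ on the classes labelled with the parity of $n$;
\item $k_{r_{n-1}}$ on the classes labelled with the other parity, if $n>0$;
\item a fixed default strategy elsewhere.
\end{itemize}
Follow $\tau_n$ until the next pivot. By A8, this path never meets $h$. We check that it stays among the $\on$-states.

At marks, gates and rests this follows from A7. At a pivot or entry of class $c$, the path follows $k_c$. By A6 and A2, it arrives at a lock or gate respectively. At the lock it follows $k_{r_n}$ once more, and so arrives at a mark. By A3, each block ends and infinitely many blocks are restarts.

Next, \emph{no entry of block $n$ is in the class $r_n$}. Indeed, take an entry of class $c$ and the gate after it. Every $\on$-successor of the gate is a rest. So by A6, the action of $k_c$ at that gate leads to $h$. Our path uses the action of $k_{r_n}$ there and avoids $h$. Hence $c\neq r_n$.

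For $n\geq1$, blocks $n-1$ and $n$ both follow $\tau_n$. The argument for S3 in Lemma~\ref{lem:run} therefore applies, and the path obeys the two rules.

Let $v_n\in\mathbb{N}^3$ count the distinct classes of each label among the entries of block $n$. Write $\mathbf{1}_j$ for the $j$th unit vector. For $n\geq1$, every entry class of block $n$ is an entry class of block $n-1$, apart perhaps from the class of the exempt entry. In a move block, $r_n$ is an entry class of block $n-1$ but not of block $n$. Thus, coordinatewise,
\begin{align*}
v_n&\leq v_{n-1}-\mathbf{1}_j+\mathbf{1}_{j'}&&\text{for }\mathit{move}(j,j'),\\
v_n&\leq v_{n-1},\quad v_n(j)=0\text{ for }j\in Z&&\text{for }\mathit{zero}(Z).
\end{align*}
The sum of the coordinates never increases, so it is eventually constant. From then on all these inequalities are equalities, and every edge is executed faithfully. Between two consecutive later restarts, the machine runs from its initial configuration to its halting state.

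\medskip\noindent\textbf{If the machine halts, there is a finite model.}
Choose a budget large enough for the halting computation, and repeat that computation forever. If an edge leads from counter values $v$ to $v'$, the entries of its block have the values $(j,k)$ for $j\in\{1,2,3\}$ and $1\leq k\leq v'(j)$. For $\mathit{move}(j,j')$, the pivot has value $(j,v(j))$ and the exempt entry has value $(j',v'(j'))$. For $\mathit{zero}(Z)$, the pivot has value $0$. This periodic sequence obeys both rules, and no entry has the value of its block's pivot.

Arrange a period with an even number of blocks in a cycle. Add the sinks of Lemma~\ref{lem:run}, and one more sink where only $h$ holds. Pivots and entries are $\sim_a$-related iff they have the same value. Locks and gates form two classes, according to parity. All other classes are singletons, and agents other than $a$ have one action. The moves of $a$ are as follows.
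\begin{itemize}
\item At a pivot or entry, she has \emph{go} and \emph{stop}, with the effects given in Lemma~\ref{lem:run}. At a mark or rest, she has only \emph{go}.
\item At a lock or gate, her actions are the finitely many values. At a lock, the value of the preceding pivot continues along the cycle, and any other value leads to the empty sink. At a gate, the value of the preceding entry leads to the $h$-sink, and any other value continues along the cycle.
\end{itemize}
A1--A5 hold on the cycle as in Lemma~\ref{lem:run}, and A7 is immediate. On the class with value $c$, A6 is witnessed by playing $c$ at locks and gates and \emph{go} elsewhere on the cycle. For A8, a path from a pivot to $h$ must pass the lock of some block and then leave at a gate of the same block. That requires two different actions in one class. So the formula holds at the first pivot.
\end{proof}

Constructive Strategic Logic \cite{ja} uses memoryless uniform strategies and evaluates formulas at sets of states. It contains \dere{}, whose formulas have the meaning given above when the set is a singleton. Such a formula $\phi$ is true at all singletons iff $K_a\phi$ is true at all non-empty sets. So the following holds for either notion of validity.

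\begin{corollary}
Constructive Strategic Logic is undecidable and has no sound and complete recursive axiomatisation. This holds even for one agent, and over any class of models containing the finite ones.
\end{corollary}

Theorem~\ref{th:main} follows from Corollary~\ref{cor:c} and Theorems~\ref{th:d} and~\ref{th:k}.

\section{Conclusions}\label{sec:concl}

Of the three logics axiomatised in \cite{aa11}, only the one with common knowledge alone remains recursively axiomatisable, for two or more agents, when long-term goals and memoryless uniform strategies are added. Expressing both that a strategy exists and that an agent knows which one it is prevents axiomatisation even for one agent.

Our decision procedure makes \acro{ATLC} recursively axiomatisable, but gives neither a natural axiom system nor its exact complexity. We have also not determined the exact degree of Constructive Strategic Logic over infinite models. Finally, the lower bounds rely on memoryless strategies, deterministic transitions and the objective ability of the grand coalition. They say nothing about perfect recall, or about languages in which all ability is \emph{de re}.

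\end{document}
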